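\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\DeclareMathOperator{\conv}{Co}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dom}{dom}
\newcommand{\GAP}{\mbox{\sc gap}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for the Dantzig-Wolfe Decomposition
of Quasi-Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Jardim, Sagastiz\'abal and
Solodov for the Dantzig-Wolfe decomposition of quasi-variational inequalities.
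The proof rests on one estimate, valid at every iteration, whose error term is
proportional to the distance from the newest subproblem solution to the earlier
ones. This distance tends to zero for any bounded sequence, and the theorem
follows by evaluating the estimate at two test points. All variants of the
subproblem are treated together, for continuous as well as maximally monotone
operators. A third test point shows that the multipliers, whose boundedness is
a hypothesis of the theorem, are automatically bounded under a Slater condition
on the original problem.
\end{abstract}

\section{Introduction}

Quasi-variational inequalities (QVIs) model equilibria in which the feasible set
depends on the solution, generalized Nash games being a standard example; see
\cite{FP}. Given $F,K:\R^n\rightrightarrows\R^n$, one looks for a pair
$(x^*,z^*)$ with
\begin{equation}\label{qvi}
x^*\in K(x^*),\quad z^*\in F(x^*),\quad
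\ip{z^*}{y-x^*}\ge0\ \text{ for all }y\in K(x^*).
\end{equation}
When $K$ is constant, \eqref{qvi} is a variational inequality (VI).

The Dantzig-Wolfe (DW) method originates in linear programming \cite{DW}. Fuller
and Chung carried it over to VIs \cite{FC,CF}, and Luna, Sagastiz\'abal and
Solodov \cite{LSS} allowed set-valued operators and a range of approximations
in the subproblems. The extension to QVIs is due to Jardim, Sagastiz\'abal and
Solodov \cite{JSS}. Their algorithm alternates between a master QVI, posed on
the convex hull of the points $y^1,\dots,y^k$ found so far, and a VI subproblem
that supplies $y^{k+1}$. Its convergence is the main result of that work
\cite[Theorem~4]{JSS}.

The only proof of this theorem known to us is the original one, which has two
stages. First, a gap function is shown to vanish, by a contradiction argument
with two iteration indices and iterated limits. This requires making the master
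solutions, the multipliers, the operator values and the subproblem solutions
converge along nested subsequences. Second, further subsequences are extracted
to obtain a limiting Karush-Kuhn-Tucker (KKT) system, from which \eqref{qvi} is
deduced.

In this work, both stages are replaced by one chain of inequalities,
\eqref{chain} below, that holds at every iteration and for every test point
$y$ satisfying the non-parametric constraints. Taking for $y$ the master solution
shows that the gap vanishes. Taking a point that is feasible at the limit gives
\eqref{qvi}. The argument is direct, no limiting multiplier appears, and the only
subsequence is the one that defines the accumulation point. Taking a Slater point
gives, in addition, a bound on the multipliers. This addresses Remark~2 in the
revised version of \cite{JSS}, according to which their boundedness apparently
has to be assumed.

The ingredients have the following origins. Bounding a gap by the distance to
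earlier iterates is a known device for Kelley's cutting-plane method
\cite{Kelley}; see \cite[Proposition~1]{Lan}, where the construction is credited
to Ruszczy\'nski. The fact that old points remain available to later masters
also drives the proof in \cite{JSS}, and the first inequality in \eqref{step}
below is taken from there. Bounding multipliers by means of a Slater point is
classical in convex programming. Our contribution is the single estimate that
combines these ideas, and the proofs drawn from it.

Section~\ref{s:dw} recalls the master problem and the subproblem.
Section~\ref{s:conv} states the algorithm and contains the whole convergence
proof. Section~\ref{s:mult}, which that proof does not use, deals with
boundedness of the multipliers and the role of the assumptions.

We close with some notation. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the
Euclidean inner product and norm, and $\conv D$ for the convex hull of $D$.
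Inequalities between vectors are componentwise. An operator $T$ is strongly
monotone with modulus $c>0$ if $\ip{u-v}{x-y}\ge c\|x-y\|^2$ whenever $u\in T(x)$
and $v\in T(y)$. As in \cite{JSS}, we use that a maximally monotone operator on
$\R^n$ has a closed graph \cite[Chapter~12]{RW} and is locally bounded at each
interior point of its domain \cite{Rock}. No other result is imported.

\section{Dantzig-Wolfe decomposition for QVI}\label{s:dw}

The setting is that of \cite{JSS}. The feasible sets are
\begin{equation}\label{K}
K(x)=\{y\in K_h: g(y,x)\le0\},\qquad K_h=\{y\in\R^n:h(y)\le0\},
\end{equation}
where $h:\R^n\to\R^l$ is convex, and $g:\R^n\times\R^n\to\R^m$ is convex and
differentiable in its first argument. In particular, $K_h$ is closed and convex.
It is assumed that $K_h\subset\inte(\dom F)$ and that a point $y^1\in K(y^1)$ is
available.

\subsection{Master QVI definition}

At iteration $k$, the master problem is the QVI obtained by replacing $K_h$ with
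its subset $K_h^k=\conv\{y^1,\dots,y^k\}$. Its output is a solution
$x^k\in K_h^k$, $z_m^k\in F(x^k)$, and a multiplier $\mu^k\in\R^m$ for the
$g$-constraints. By the definition of a multiplier, the KKT conditions hold:
\begin{gather}
\ip{\zeta^k}{y-x^k}\ge0\ \text{ for all }y\in K_h^k,\quad\text{where }\
\zeta^k=z_m^k+\sum_{i=1}^m\mu_i^k\nabla_yg_i(x^k,x^k),\label{master}\\
\mu^k\ge0,\qquad g(x^k,x^k)\le0,\qquad \ip{\mu^k}{g(x^k,x^k)}=0.\label{compl}
\end{gather}

\subsection{Subproblem definition}

The subproblem operator is
\[
F^k(y)=\widehat F^k(y)+\Gamma^k(y)\mu^k+Q^k(y-x^k).
\]
Here $Q^k$ is a positive semidefinite matrix, and $\Gamma^k(y)$ is the
$n\times m$ matrix with columns
\begin{equation}\label{Gamma}
\Gamma_i^k(y)=\omega_i^k\nabla_yg_i(x^k,x^k)+(1-\omega_i^k)\nabla_yg_i(y,x^k),
\qquad\omega_i^k\in[0,1].
\end{equation}
The values $\omega_i^k=1$ and $\omega_i^k=0$ give the ``constant'' and ``free''
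options of \cite{JSS}. The first term of $F^k$ is chosen, possibly differently at
each iteration, among
\begin{equation}\label{Fhat}
\widehat F^k(y)=\begin{cases}
\{z_m^k\}&\text{(constant)}\\
F(x^k)+\nabla F(x^k)(y-x^k)&\text{(first order, for single-valued $F\in C^1$)}\\
F(y)&\text{(exact).}
\end{cases}
\end{equation}
Every choice satisfies $z_m^k\in\widehat F^k(x^k)\subset F(x^k)$, so that
$\zeta^k\in F^k(x^k)$.

The subproblem is the VI that finds $y^{k+1}\in K_h$ and
$z_s^{k+1}\in F^k(y^{k+1})$ with
\begin{equation}\label{sub}
\ip{z_s^{k+1}}{y-y^{k+1}}\ge0\ \text{ for all }y\in K_h.
\end{equation}
Setting $d^k=y^{k+1}-x^k$, we can write
\begin{equation}\label{zs}
z_s^{k+1}=\widehat\zeta^k+\Gamma^k(y^{k+1})\mu^k+Q^kd^k,
\qquad\text{with }\ \widehat\zeta^k\in\widehat F^k(y^{k+1}).
\end{equation}
As in \cite{JSS}, the method is assumed to be well defined: the solutions and
multipliers above exist at each iteration.

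\section{Algorithm statement and its convergence}\label{s:conv}

Algorithm~\ref{alg} measures its progress by the gap
\[
\GAP(y^{k+1})=\ip{\zeta^k}{y^{k+1}-x^k}=\ip{\zeta^k}{d^k}.
\]

\begin{algorithm}[hbt]
\caption{DW decomposition for QVI \cite{JSS}}\label{alg}
\begin{algorithmic}
\Require $y^1\in K(y^1)$.
\For{$k=1,2,\dots$}
\State {\sc master}: find $x^k\in K_h^k$, $z_m^k\in F(x^k)$ and $\mu^k$
satisfying \eqref{master}--\eqref{compl}.
\State {\sc subproblem}: find $y^{k+1}$ and $\widehat\zeta^k$ satisfying
\eqref{sub}--\eqref{zs}.
\State {\sc stopping test}: stop unless $\GAP(y^{k+1})<0$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Gap estimate and finite termination}

We compare the gap with the distance from the new point to the nearest old one,
\[
\delta_k=\min_{1\le j\le k}\|y^{k+1}-y^j\|.
\]
In the chain below, the three inequalities come from the master, the subproblem
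and convexity, in this order.

\begin{lemma}[Gap estimate]\label{lem}
At every iteration $k$ and for every $y\in K_h$,
\begin{equation}\label{chain}
\begin{aligned}
-\|\zeta^k\|\,\delta_k\ \le\ \GAP(y^{k+1})
&\le\ip{\zeta^k}{d^k}+\ip{z_s^{k+1}}{y-y^{k+1}}\\
&\le\ip{z_m^k}{d^k}+\ip{\widehat\zeta^k+Q^kd^k}{y-y^{k+1}}
+\ip{\mu^k}{g(y,x^k)}.
\end{aligned}
\end{equation}
In particular, if $F^k$ is strongly monotone with modulus $c$, then
\begin{equation}\label{step}
c\,\|d^k\|^2\le-\GAP(y^{k+1})\le\|\zeta^k\|\,\delta_k.
\end{equation}
\end{lemma}

\begin{proof}
Let $j\le k$ attain $\delta_k$. By \eqref{master} at $y^j$,
\[
\GAP(y^{k+1})=\ip{\zeta^k}{y^j-x^k}+\ip{\zeta^k}{y^{k+1}-y^j}
\ge-\|\zeta^k\|\,\delta_k.
\]
The second inequality in \eqref{chain} is \eqref{sub}. For the third, we have
\[
\ip{\Gamma_i^k(x^k)}{y^{k+1}-x^k}+\ip{\Gamma_i^k(y^{k+1})}{y-y^{k+1}}
\le g_i(y,x^k)-g_i(x^k,x^k).
\]
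Indeed, for $\omega_i^k=1$ this is the gradient inequality for the convex
function $g_i(\cdot,x^k)$, from $x^k$ to $y$. For $\omega_i^k=0$ it is the sum of
the gradient inequalities from $x^k$ to $y^{k+1}$ and from $y^{k+1}$ to $y$. The
other cases are convex combinations of these two. Multiplying by $\mu_i^k\ge0$,
summing over $i$, and using \eqref{compl} and \eqref{zs} completes \eqref{chain}.

For $y=x^k$, the right-hand side of the first line of \eqref{chain} equals
$-\ip{z_s^{k+1}-\zeta^k}{d^k}$. This is at most $-c\|d^k\|^2$, because
$z_s^{k+1}\in F^k(y^{k+1})$ and $\zeta^k\in F^k(x^k)$. Hence \eqref{step} holds.
\end{proof}

\begin{corollary}[Finite termination]
If Algorithm~\ref{alg} stops at iteration $k$ and $F^k$ is strongly monotone,
then $(x^k,\widehat\zeta^k)$ solves \eqref{qvi}--\eqref{K}.
\end{corollary}

\begin{proof}
By \eqref{step}, $d^k=0$. Thus $\widehat\zeta^k\in F(x^k)$, and $x^k\in K(x^k)$ by
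\eqref{compl}. For $y\in K(x^k)$, \eqref{chain} gives
$\ip{\widehat\zeta^k}{y-x^k}\ge-\ip{\mu^k}{g(y,x^k)}\ge0$.
\end{proof}

\subsection{Asymptotic convergence of Algorithm~\ref{alg}}

The following statement is \cite[Theorem~4]{JSS}. Continuity of $g$ is used in
the proof in the first version of that paper, and is listed as a hypothesis in
the revised version. It cannot be omitted (Remark~\ref{r:ex}).

\begin{theorem}\label{main}
Let $F$ be either single-valued and continuous or maximally monotone, and let $g$
and $\nabla_yg$ be continuous. Suppose that Algorithm~\ref{alg} does not stop,
that all the operators $F^k$ are strongly monotone with the same modulus $c>0$,
and that $\{Q^k\}$, $\{y^k\}$ and $\{\mu^k\}$ are bounded. Then
\[
\lim_{k\to\infty}\GAP(y^{k+1})=0,\qquad\lim_{k\to\infty}\|y^{k+1}-x^k\|=0,
\]
and every accumulation point of $\{(x^k,\widehat\zeta^k)\}$ solves
\eqref{qvi}--\eqref{K}.
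\end{theorem}

\begin{proof}
The closed convex hull $C$ of $\{y^k\}$ is a compact subset of $K_h$ containing
every $x^k$. Under either assumption on $F$, its values on $C$ are bounded and
its graph over $C$ is closed. In particular, $\{z_m^k\}$ and $\{\zeta^k\}$ are
bounded.

Given $\varepsilon>0$, split $C$ into finitely many pieces of diameter less than
$\varepsilon$. Then $\delta_k<\varepsilon$ unless $y^{k+1}$ is the first term of
the sequence to fall in its piece. Therefore $\delta_k\to0$, and \eqref{step}
gives both limits.

Now let $(x^k,\widehat\zeta^k)\to(\bar x,\bar\zeta)$ along a subsequence. Then
$\bar x\in K(\bar x)$, by \eqref{compl} and continuity of $g$. Since $d^k\to0$,
each option in \eqref{Fhat} places $(x^k,\widehat\zeta^k)$ at vanishing distance
from the graph of $F$ over $C$, so $\bar\zeta\in F(\bar x)$. Finally, for
$y\in K(\bar x)$ we have $\ip{\mu^k}{g(y,\bar x)}\le0$, and \eqref{chain} yields
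\[
-\|\zeta^k\|\,\delta_k\le\ip{z_m^k}{d^k}
+\ip{\widehat\zeta^k+Q^kd^k}{y-y^{k+1}}
+\ip{\mu^k}{g(y,x^k)-g(y,\bar x)}.
\]
Along the subsequence, the second term on the right tends to
$\ip{\bar\zeta}{y-\bar x}$ and all the other terms tend to zero. Thus
$\ip{\bar\zeta}{y-\bar x}\ge0$.
\end{proof}

\section{Boundedness of the multipliers}\label{s:mult}

The usual bound on $\mu^k$ would come from inserting a Slater point in
\eqref{master}, but the set $K_h^k$ need not contain one. Estimate \eqref{chain}
removes this obstacle, because it admits every point of $K_h$.

\begin{proposition}[Multipliers under a Slater condition]\label{slater}
In Theorem~\ref{main}, boundedness of $\{\mu^k\}$ follows from the other
hypotheses if, for each accumulation point $\bar x$ of $\{x^k\}$, there is
$\hat y\in K_h$ with $g(\hat y,\bar x)<0$.
\end{proposition}

\begin{proof}
The set $C$ in the proof of Theorem~\ref{main}, and the limit $\delta_k\to0$, were
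obtained without any bound on $\{\mu^k\}$. As $x^k,y^{k+1}\in C$, the sequences
$\{d^k\}$, $\{z_m^k\}$, $\{\nabla_yg(x^k,x^k)\}$ and, by \eqref{Fhat},
$\{\widehat\zeta^k\}$ are bounded.

Suppose that $\|\mu^k\|\to\infty$ and $x^k\to\bar x$ along a subsequence, and take
the corresponding $\hat y$. There is $\sigma>0$ such that
$g_i(\hat y,x^k)\le-\sigma$ for all $i$ and all large $k$ in the subsequence. For
those $k$, \eqref{chain} with $y=\hat y$ gives
\[
\sigma\|\mu^k\|\le-\ip{\mu^k}{g(\hat y,x^k)}
\le M+M\,(1+\|\mu^k\|)\,\delta_k,
\]
with $M$ independent of $k$. Dividing by $\|\mu^k\|$ and passing to the limit
yields $\sigma\le0$, a contradiction.
\end{proof}

For example, the moving-set problems in \cite{JSS} have $K_h=\R^n$ and
$g(y,x)=\ip{R(y-Bx)}{y-Bx}-d$. When $d>0$, one can take $\hat y=B\bar x$.

\begin{remark}[On the assumptions]\label{r:ex}
Let $n=m=1$, $K_h=\R$, $y^1=0$ and $Q^k=1$, and use the constant options in
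\eqref{Gamma} and \eqref{Fhat}. Then $F^k(y)=\zeta^k+y-x^k$ has modulus $c=1$,
and $y^{k+1}=x^k-\zeta^k$. In each case below, the values
\[
x^k=y^k=1-2^{1-k},\qquad\zeta^k=-2^{-k},\qquad\GAP(y^{k+1})=-4^{-k}
\]
satisfy \eqref{master}--\eqref{sub}, as $x^k$ is the right endpoint of $K_h^k$.
They form an infinite run of Algorithm~\ref{alg} with $x^k\to1$.
\begin{enumerate}
\item Let $F(x)=(x-1)/2$ and $\mu^k=0$, with $g(y,x)=-1$ for $x<1$ and $g(y,x)=1$
for $x\ge1$. Then $\nabla_yg\equiv0$, and all the hypotheses of
Theorem~\ref{main} hold except continuity of $g$. The limit is not a solution,
since $K(1)=\emptyset$.
\item Let $F\equiv-1$, $g(y,x)=(1-x)(y-x)$ and $\mu^k=2^{k-1}-1/2$. All the
hypotheses hold except boundedness of $\{\mu^k\}$. The limit is not a solution,
since $K(1)=\R$ and $F(1)\ne0$. Here $g(\cdot,1)\equiv0$, so the Slater condition
in Proposition~\ref{slater} cannot simply be dropped.
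\end{enumerate}
\end{remark}

\begin{thebibliography}{10}

\bibitem{FP} F.~Facchinei and J.-S.~Pang.
\emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}.
Springer, New York, 2003.

\bibitem{DW} G.~B.~Dantzig and P.~Wolfe.
The decomposition algorithm for linear programs.
\emph{Econometrica} 29 (1961), 767--778.

\bibitem{FC} J.~D.~Fuller and W.~Chung.
Dantzig-Wolfe decomposition of variational inequalities.
\emph{Comput. Econ.} 25 (2005), 303--326.

\bibitem{CF} W.~Chung and J.~D.~Fuller.
Subproblem approximation in Dantzig-Wolfe decomposition of variational inequality
models with an application to a multicommodity economic equilibrium model.
\emph{Oper. Res.} 58 (2010), 1318--1327.

\bibitem{LSS} J.~P.~Luna, C.~Sagastiz\'abal and M.~Solodov.
A class of Dantzig-Wolfe type decomposition methods for variational inequality
problems. \emph{Math. Program.} 143 (2014), 177--209.

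\bibitem{JSS} M.~Jardim, C.~Sagastiz\'abal and M.~Solodov.
A Dantzig-Wolfe decomposition method for quasi-variational inequalities.
arXiv:2505.08108, May 2025, and its revised version.

\bibitem{Kelley} J.~E.~Kelley.
The cutting-plane method for solving convex programs.
\emph{J. Soc. Indust. Appl. Math.} 8 (1960), 703--712.

\bibitem{Lan} G.~Lan.
Complexity of stochastic dual dynamic programming.
\emph{Math. Program.} 191 (2022), 717--754. arXiv:1912.07702.

\bibitem{RW} R.~T.~Rockafellar and R.~J-B Wets.
\emph{Variational Analysis}. Springer, Berlin, 1998.

\bibitem{Rock} R.~T.~Rockafellar.
Local boundedness of nonlinear, monotone operators.
\emph{Michigan Math. J.} 16 (1969), 397--407.

\end{thebibliography}

\end{document}
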